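# Online Ensemble Learning for Stationary Mixing Data in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online ensemble combines the predictions of $K$ candidate estimators as data arrive. Under squared error, second-order updates of the weights have logarithmic regret but store about $K^2$ numbers. First-order updates store about $K$ numbers, but their standard regret bounds for dependent data grow like the square root of the sample size $n$, or linearly in the mixing time $\tau$. For $K\le n\le2^K$, we construct an ensemble that stores $O(K\log^3n)$ bits and has expected regret at most $\sqrt\tau\exp(C\sqrt{\log K\log n})$. We assume that outcomes and candidate predictions are bounded, stationary and geometrically $\beta$-mixing, with $\tau$ known. The ensemble may be misspecified and the candidates arbitrarily collinear. The method uses the stationary distribution as a read-only copy of the Hessian. When $\tau$ is a power of $n$ and $(\log n)^{\omega(1)}\le K\le n^{o(1)}$, the exponent $1/2$ is optimal among all methods with $K^{2-\epsilon}$ bits. The same construction solves noiseless i.i.d. Gaussian regression with condition number $K^A$ in nearly linear memory from $K^{O(\sqrt A)}$ observations, for fixed $A\ge1$ and large $K$.

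## 1 Introduction

A forecasting system that runs on a long stream can keep only a summary of what it has seen. Consider a surveillance network in which a large library of algorithms forecasts the next case count. The forecasts are nearly collinear, none of them is correct, and their errors persist over long periods. We would like to predict as well as the best weighted combination of the library while storing little more than the weights.

Super learning addresses the statistical side of this problem (van der Laan et al., 2007). Benkeser et al. (2016) extended it to dependent streams and proposed updating the ensemble weights by stochastic gradient descent. They pointed out that the optimal update uses an inverse Hessian, which is costly to store for a large library. With that matrix, the cumulative loss exceeds that of the best ensemble by only $O(K\log n)$, whatever the dependence. Without it, the general guarantees we know of are of order $\sqrt n$ or proportional to the mixing time. This leaves open how much dependence really costs a learner that cannot store the Hessian.

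We show that, for bounded stationary mixing data and squared error, the cost is the square root of the mixing time, up to a factor $K^{O(1/\epsilon)}n^\epsilon$ for any $\epsilon>0$. The main contribution is a learner that attains this bound in nearly linear memory. It recomputes a preconditioner from fresh observations whenever it needs one, and with high probability it obtains exactly the same matrix each time. A lower bound shows that subquadratic memory cannot improve the exponent, provided $K$ exceeds a large power of $\log\tau$. For i.i.d. regression under a fourth-moment condition, the construction also reduces the dependence of the sample size on the condition number from a square root to a subpolynomial function.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 describes the learner and its guarantees. Section 5 treats i.i.d. regression, and Section 6 discusses limitations. Formal statements and complete proofs are in the Appendix.

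## 2 Formulation of the estimation problem

### 2.1 Statistical model

At time $t$ we receive the vector $X(t)\in[-1,1]^K$ of candidate predictions, issue a prediction $\hat Y(t)$, and then observe $Y(t)\in[-1,1]$. We suppose that $O(t)=\{X(t),Y(t)\}$ is strictly stationary.

Let $\beta(g)$ be the total variation distance between the joint law of $(O(t):t\le0)$ and $(O(t):t\ge g)$ and the product of their marginal laws. The process has *mixing time at most $\tau$* if $\beta(j\tau)\le2^{-j}$ for every integer $j\ge1$. Its law is otherwise unknown.

When the underlying data are stationary and mixing, this covers pretrained candidates and candidates fitted on a sliding window. Appendix D also treats arbitrary candidates that are refreshed on a geometric schedule.

### 2.2 Target and loss function

We compare the issued predictions with the best convex ensemble in hindsight:
$$
\mathrm{Reg}_n=\sum_{t=1}^n\{Y(t)-\hat Y(t)\}^2-\min_{\alpha}\sum_{t=1}^n\{Y(t)-\alpha^\top X(t)\}^2,
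$$
where $\alpha$ ranges over the probability simplex. The learner's own predictions need not be convex combinations of the candidates.

Regret controls a loss-based dissimilarity. Let $\psi_0(t)$ be the conditional mean of $Y(t)$ given $X(t)$ and the past. Put
$$
d_n(\hat Y)=\frac1n\sum_{t=1}^nE\{\hat Y(t)-\psi_0(t)\}^2,
$$
and define $d_n(\alpha)$ in the same way for the predictions $\alpha^\top X(t)$. Expanding the squares gives
$$
d_n(\hat Y)\le\min_\alpha d_n(\alpha)+E\,\mathrm{Reg}_n/n. \tag{1}
$$
This criterion scores the predictions actually issued, whereas Benkeser et al. (2016) evaluate the final weights over the past.

## 3 Online estimation

An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one time to the next. Its prediction is a measurable function of the state, the time, $X(t)$ and fresh random numbers. Its next state may also depend on $Y(t)$. Memory used inside the candidates is not counted.

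Online ridge regression and the online Newton step have logarithmic regret on every bounded sequence, using a $K\times K$ matrix (Vovk, 2001; Azoury and Warmuth, 2001; Hazan et al., 2007). First-order methods use $O(K)$ numbers and have regret of order $\sqrt n$ (Kivinen and Warmuth, 1997; Zinkevich, 2003). For i.i.d. data, averaged stochastic gradient descent attains excess risk of order $1/n$ without strong convexity (Bach and Moulines, 2013).

For mixing data one can keep about one observation in $\tau$, which gives regret bounds proportional to $\tau$. Bresler et al. (2020) proved that the factor $\tau$ is unavoidable for the stationary risk of a single fitted weight vector under misspecification. They obtained a $\sqrt\tau$ dependence for a particular Gaussian autoregression by storing a replay buffer. Their lower bound does not apply to regret, because issued predictions may adapt to the recent past.

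Quadratic memory is needed to fit an arbitrary stream retrospectively (Dagan et al., 2019). Limited memory also slows Gaussian regression at high accuracy (Sharan et al., 2019; OpenAI, 2026), convex optimization (Marsden et al., 2022; Menart et al., 2026) and feasibility problems (Blanchard, 2024; Yu and Blanchard, 2026).

The closest algorithm to ours is the recursive gradient method of Kelner et al. (2022). It uses little memory and is fast when the spectrum consists of a few well-conditioned clusters. We need no structure in the spectrum.

## 4 An online super learner in nearly linear memory

### 4.1 Reading the Hessian from the stream

Any one entry of the second-moment matrix can be estimated from a batch of observations in little memory. If the estimate is rounded to a grid whose boundaries avoid the true entries, different batches return the same value. We then have repeatable access to a fixed integer matrix. Its determinants, and hence its inverse Cholesky factor, can be computed in nearly linear memory with polynomially many accesses.

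Doing this once is too expensive, because the required batch size is polynomial in the condition number. We therefore reach a small ridge parameter $\lambda$ in $h$ stages. Each stage reads the moment matrix in the coordinates produced by the earlier stages, where its condition number is only about $\lambda^{-1/h}$. The earlier factors are recomputed whenever they are needed. The number of observations is roughly
$$
K^{O(h)}\lambda^{-O(1/h)},
$$
which is $\exp\{O(\sqrt{\log K\log(1/\lambda)})\}$ for the best $h$. Observations of high leverage are identified by a small sketch and given less weight, so no moment condition is needed.

Several ingredients are borrowed. Shifted rounding as a way to make a recursion repeatable is due to Saks and Zhou (1999), and it underlies the reproducible estimators of Impagliazzo et al. (2022). Chains of ridge parameters and leverage reweighting come from Li et al. (2013) and Cohen et al. (2015). Sketched leverage scores come from Spielman and Srivastava (2011). We compute determinants by Le Verrier's method, as in Csanky (1976); see Liu et al. (2025) for linear algebra in linear space.

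### 4.2 The ensemble

We use the preconditioner to train a weight vector on one part of the stream, and we deploy that vector on the next part. Two sources of error remain.

First, under misspecification, dependence can inflate the variance of the trained vector by a factor $\tau$. This happens when gradients averaged over a block of time have large variance, and in that case there is much to gain by adapting within a block. We therefore run a one-dimensional online regression along one preconditioned coordinate in each block. Its expected gain cancels the variance of the trained vector.

Second, some observations have been given less weight. Their expected number is $\tau\exp\{O(\sqrt{\log K\log n})\}$. We pass their remaining weight to ordinary gradient descent, whose regret grows like the square root of this number.

### 4.3 Comparison with the oracle

Theorem 1 shows that, in the model of Section 2.1 and for $K\le n\le2^K$, the learner stores $O(K\log^3n)$ bits and satisfies
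$$
E\,\mathrm{Reg}_n\le\sqrt\tau\,\exp\big(C\sqrt{\log K\log n}\big).
$$
By (1), it is asymptotically at least as good as the oracle ensemble whenever $n\min_\alpha d_n(\alpha)$ is of larger order than this bound.

Theorem 2 gives the converse. Let $\tau=\lceil n^b\rceil$ with $0<b\le1$, and suppose $\log\log n=o(\log K)$ and $\log K=o(\log n)$. For any fixed $\epsilon\in(0,1)$ and any memory budget between $CK\log^3n$ and $K^{2-\epsilon}$ bits, the two theorems give
$$
\inf_{\text{learners}}\ \sup_{\text{processes}}E\,\mathrm{Reg}_n=\tau^{1/2+o(1)}.
$$
With $O(K^2\log n)$ bits, the same quantity is $\tau^{o(1)}$.

## 5 Regression for independent identically distributed data

Consider a correctly specified linear model with $K$ Gaussian covariates, bounded noise and condition number $\kappa$. Accelerated stochastic gradient descent uses linear memory, and its sample size guarantee is proportional to $\sqrt\kappa$ (Jain et al., 2018). Sharan et al. (2019) conjectured that subquadratic memory forces a polynomial dependence on $\kappa$.

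Theorem 3, in Appendix F, reaches excess risk $\epsilon$ plus the usual noise term from
$$
\exp\big\{C\sqrt{\log K\log(K\kappa)}\big\}\log(1/\epsilon)
$$
observations in nearly linear memory, provided $\kappa n/\epsilon\le2^K$. In the noiseless model with $\kappa=K^A$, the coefficients are thus recovered to any fixed accuracy from $K^{O(\sqrt A)}$ observations. Consequently, no lower bound $\kappa^c$ with a fixed $c>0$ can hold for every $A$. The theorem gives no improvement for small $A$, and it does not exclude an exponent that depends on $A$.

## 6 Discussion

For squared error, a stationary mixing stream can stand in for a stored Hessian. In the regime of Section 4.3, the remaining price of small memory is $\tau^{1/2+o(1)}$.

Our results determine this exponent but not the dependence on $K$. The powers of $K$ in the construction are large, so it is not yet a practical method. We do not know whether the factor $\exp(C\sqrt{\log K\log n})$ can be replaced by a polynomial in $K$ and $\log n$. Other losses, and candidates that keep learning from their entire past at every step, are also left open.

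## References

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

D. Benkeser, S. Lendle, C. Ju, and M. van der Laan. Online cross-validation-based ensemble learning. U.C. Berkeley Division of Biostatistics Working Paper 355, 2016.

M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 5, 1976.

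Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

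M. Li, G. Miller, and R. Peng. Iterative row sampling. *FOCS*, 2013.

Y. Liu, H.-A. Nguyen, and J. Yang. Numerical linear algebra in linear space. Preprint, 2025.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

N. Nisan and D. Zuckerman. Randomness is linear in space. *Journal of Computer and System Sciences*, 52, 1996.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58, 1999.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544, 2019.

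D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

M. van der Laan, E. Polley, and A. Hubbard. Super learner. *Statistical Applications in Genetics and Molecular Biology*, 6, 2007.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.

J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

Throughout, $K\ge2$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

## A Oracle inequality and lower bound

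**Theorem 1.** *Let $K\le n\le2^K$ and let $\tau$ be a positive integer. There is a randomized learner, depending only on $(K,n,\tau)$ and storing at most $CK\log^3n$ bits, such that for every process satisfying* **A1** *and* **A2** *of Appendix B,*
$$
E\,\mathrm{Reg}_n\le\sqrt\tau\,\exp\big(C\sqrt{\log K\log n}\big).
$$

**Theorem 2.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Suppose $n\ge\tau\ge K^4$ and $K\ge(\log\tau)^{C_\epsilon}$. For every learner storing $S\le K^{2-\epsilon}$ bits, there is a process satisfying* **A1**–**A3** *for which*
$$
E\,\mathrm{Reg}_n\ge\tau^{1/2-\epsilon}/K.
$$

## B Assumptions for the theorems and discussion

**A1.** The process $O(t)$ is strictly stationary, with $X(t)\in[-1,1]^K$ and $Y(t)\in[-1,1]$.

**A2.** $\beta(j\tau)\le2^{-j}$ for all integers $j\ge1$.

**A3.** $\psi_0(t)=\alpha_0^\top X(t)$ for some $\alpha_0$ in the simplex.

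Assumption A2 holds for a function of a stationary Markov chain whose total variation mixing time is at most $\tau$. Assumption A3 appears only in the lower bound, where it shows that correct specification does not improve the exponent.

## C Preliminary material for the proofs

### C.1 Blocking

We use the following standard fact (Yu, 1994). Consider $j$ time intervals, each beginning at least $g$ steps after the preceding one ends. The joint law of their observations is within $(j-1)\beta(g)$, in total variation, of the product of their marginal laws.

### C.2 Online regression along a line

The next lemma is a weighted form of a standard ridge regression bound (Vovk, 2001).

**Lemma 1.** *Let $B>0$, $y_t\in[-1,1]$, $\omega_t\in[0,1]$ and $o_t,z_t\in\mathbb R$. Put*
$$
A_t=B+\sum_{s\le t}\omega_sz_s^2,\qquad \theta_t=A_{t-1}^{-1}\sum_{s<t}\omega_sz_s(y_s-o_s),
$$
*and let $\hat y_t$ be $o_t+\theta_tz_t$ clipped to $[-1,1]$. Then*
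$$
\sum_{t\le N}\omega_t(y_t-\hat y_t)^2\le\min_\theta\Big\{B\theta^2+\sum_{t\le N}\omega_t(y_t-o_t-\theta z_t)^2\Big\}+4\log(A_N/B).
$$

**Proof.** Completing the square shows that adding observation $t$ raises the minimum by $\omega_t(y_t-o_t-\theta_tz_t)^2A_{t-1}/A_t$. Clipping cannot increase the loss, and it leaves the loss at most 4. Hence $\omega_t(y_t-\hat y_t)^2$ exceeds this increment by at most $4(1-A_{t-1}/A_t)\le4\log(A_t/A_{t-1})$. Sum over $t$. □

### C.3 Factoring a matrix without storing it

**Lemma 2.** *Let $a\ge\log_2K$. Let $A$ be a positive definite $K\times K$ integer matrix with $O(a)$-bit entries, which can be requested one at a time. Let $\gamma=2^{-O(a)}$ be a power of two. There is a dyadic matrix $Q$, determined by $A$ and $\gamma$, that is entrywise within $1/(16K)$ of the inverse Cholesky factor of $\gamma A$. Any entry of $Q$ can be computed with $O(K^5a)$ requests and $O(Ka)$ bits.*

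**Proof.** Let $D_i$ be the determinant of the leading $i\times i$ submatrix of $A$, with $D_0=1$. Let $D_{ij}$ be the $(i,j)$ cofactor of that submatrix. The inverse Cholesky factor is lower triangular with entries
$$
D_{ij}/\sqrt{\gamma D_iD_{i-1}},\qquad j\le i.
$$
Define $Q$ by rounding these toward zero to multiples of $2^{-\lceil\log_2(16K)\rceil}$. Every minor of $A$ has $O(Ka)$ bits, so it suffices to compute a minor exactly.

Let $A'$ be a square submatrix, and work modulo a prime $p>K$. Multiply each coordinate vector repeatedly by $A'$, accumulating the traces of $A',\dots,(A')^K$. This takes $O(K^4)$ requests and stores $O(K)$ residues. Newton's identities then give $\det A'$ modulo $p$, since they divide only by integers at most $K$.

Repeat with successive primes, combining the answers by the Chinese remainder theorem, until the product of the primes exceeds twice Hadamard's bound on $|\det A'|$. This takes $O(Ka)$ primes of $O(a)$ bits each, and the running product has $O(Ka)$ bits. □

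### C.4 A preconditioner read from the data

**Proposition 1.** *Let $\mu$ be an unknown distribution on the unit ball of $\mathbb R^K$. Let $0<\lambda\le1/K$ and $0<\rho,\zeta\le1$. Suppose $\Lambda=\log\{2/(\lambda\rho\zeta)\}\le C_0K$, and put*
$$
\Gamma=\exp\big\{C\sqrt{\log K\log(1/\lambda)}\big\},
$$
*where $C$ is sufficiently large in terms of $C_0$.*

*There is a set-up procedure that reads at most $\Gamma/\rho$ independent draws from $\mu$. With probability at least $1-\zeta$, it stores a function $\omega$ with values in $(0,1]$ and determines a matrix $P$ with the following properties. Here $\Sigma=E\{\omega(x)xx^\top\}+\lambda'I$, for a known $\lambda'\in[\lambda^4,\lambda]$.*

*(a) $\mu(\omega<1)\le\rho$.*

*(b) $\frac12I\preceq P\Sigma P^\top\preceq2I$.*

*(c) $\omega(x)|Px|^2\le\Gamma/\rho$ outside a set of $\mu$-measure at most $\zeta$.*

*(d) A vector with $O(\Lambda)$-bit dyadic entries can be multiplied by $P$ or $P^\top$ using at most $\Gamma/\rho$ fresh draws. The result is exact on an event that has probability at least $1-\zeta$ and does not depend on the vector.*

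*The set-up and the multiplications use $O(K\Lambda^3)$ bits.*

**Proof.** Set
$$
h=\Big\lceil\sqrt{\log(1/\lambda)/\log K}\Big\rceil,\qquad a=\Big\lceil\sqrt{\log_2K\,\log_2(1/\lambda)}\Big\rceil,\qquad\delta=2^{-a}.
$$
Then $a\ge\log_2K$ and $\lambda'=\delta^h\in[\lambda^4,\lambda]$. We construct $\omega_\ell$ and $P_\ell$ for $\ell=0,\dots,h$ so that
$$
\tfrac12I\preceq P_\ell\Sigma_\ell P_\ell^\top\preceq2I,\qquad\text{where }\Sigma_\ell=E\{\omega_\ell(x)xx^\top\}+\delta^\ell I. \tag{2}
$$
We start from $\omega_0=1$ and $P_0=I$, and we finish with $\omega=\omega_h$ and $P=P_h$. Note that (2) implies $\frac12\Sigma_\ell^{-1}\preceq P_\ell^\top P_\ell\preceq2\Sigma_\ell^{-1}$.

**Step 1: the weights.** Draw $J=\lceil C\Lambda\rceil$ independent uniform sign vectors $g_j$, and store the vectors $P_\ell^\top g_j$. They determine
$$
s_\ell(x)=\max_j|g_j^\top P_\ell x|.
$$
Always $s_\ell(x)^2\le K|P_\ell x|^2$. Let $\mathcal N_\ell$ be the set where $s_\ell(x)^2<|P_\ell x|^2/K$.

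For any $z$, flipping the sign attached to its largest coordinate shows that $|g_j^\top z|\ge\max_i|z_i|$ with probability at least $1/2$. Hence $E\mu(\mathcal N_\ell)\le2^{-J}$. By Markov's inequality, $\mu(\mathcal N_\ell)\le2^{-J/2}$ except with probability $2^{-J/2}$.

With $r=2hK^2/\rho$, define
$$
\omega_{\ell+1}(x)=\begin{cases}\delta\,\omega_\ell(x)&\text{if }\omega_\ell(x)s_\ell(x)^2>r,\\ \omega_\ell(x)&\text{otherwise.}\end{cases}
$$
By (2), $E(\omega_\ell s_\ell^2)\le2K^2$. The first case therefore has probability at most $\rho/h$, which gives (a). By construction,
$$
\delta\Sigma_\ell\preceq\Sigma_{\ell+1}\preceq\Sigma_\ell. \tag{3}
$$

Consider the leverage $\pi_\ell(x)=\omega_\ell(x)x^\top\Sigma_\ell^{-1}x$, which satisfies $\pi_0\le1$. If the weight of $x$ is reduced, (3) gives $\pi_{\ell+1}\le\pi_\ell$. If it is not reduced and $x\notin\mathcal N_\ell$, then $\pi_{\ell+1}\le\pi_\ell/\delta\le2Kr/\delta$. By induction,
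$$
\omega_\ell(x)|P_\ell x|^2\le U:=4Kr/\delta\qquad\text{for }x\notin\bigcup_{j<\ell}\mathcal N_j. \tag{4}
$$
Since $h2^{-J/2}\le\zeta$ and $U\le\Gamma/\rho$, this gives (c).

**Step 2: estimating one entry.** Let $M=P_\ell\Sigma_{\ell+1}P_\ell^\top$. By (2) and (3), $(\delta/2)I\prece M\preceq2I$. With $p_i=P_\ell^\top e_i$,
$$
M_{ij}=EV+\delta^{\ell+1}p_i^\top p_j,\qquad V=\omega_{\ell+1}(x)(p_i^\top x)(p_j^\top x).
$$
Choose a power of two $\gamma\in[\delta/(32K),\delta/(16K)]$ and put $\varepsilon=\gamma/\{8(K^2+1)\}$.

To estimate $M_{ij}$, compute $p_i$ and $p_j$, and average $V$, clipped to $[-U,U]$, over a fresh batch of $\lceil CU\Lambda/\varepsilon^2\rceil$ draws. Round each term to within $\varepsilon/4$ before adding it.

We have $|V|\le2\delta^{-h}$, so by (4) the clipping bias is at most $2\delta^{-h}h2^{-J/2}\le\varepsilon/4$. Also $E|V|\le2$, so the clipped variable has variance at most $2U$. By Bernstein's inequality, the estimate is within $\varepsilon$ of $M_{ij}$ except with probability $e^{-C'\Lambda}$, where $C'$ can be made arbitrarily large. Call such an estimate *accurate*.

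**Step 3: repeatable rounding.** Try the $K^2+1$ shifts $\theta=0,8\varepsilon,\dots,8K^2\varepsilon$ in turn. For each shift, estimate the entries one at a time. Store the first shift for which every estimate is farther than $2\varepsilon$ from $\theta+\gamma\mathbb Z$.

Suppose these estimates are accurate. A shift is then rejected only if some true entry is within $3\varepsilon$ of its grid. The grids are at least $8\varepsilon$ apart, so each entry can cause at most one rejection, and some shift is accepted. All true entries are farther than $\varepsilon$ from the accepted grid. Thus every later accurate estimate returns the same integer
$$
A_{ij}=\lfloor(M_{ij}-\theta)/\gamma\rfloor.
$$

The matrix $A$ is symmetric and $\|\gamma A-M\|\le2K\gamma\le\delta/8$. Hence $\frac34M\preceq\gamma A\preceq\frac54M$. Let $Q_{\ell+1}$ be the matrix of Lemma 2. The singular values of $Q_{\ell+1}M^{1/2}$ lie between $\sqrt{4/5}-\sqrt2/16$ and $\sqrt{4/3}+\sqrt2/16$. Therefore $P_{\ell+1}=Q_{\ell+1}P_\ell$ satisfies (2), which gives (b).

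**Step 4: observations and memory.** We apply $P_\ell=Q_\ell\cdots Q_1$, or its transpose, one factor at a time. Each factor is generated entry by entry, using $q=O(K^7a)$ requests in an order that does not depend on the vector.

Let $N_\ell$ be the number of batches used by one such multiplication. A request at stage $\ell+1$ needs two rows of $P_\ell$ and one further batch. Hence
$$
N_{\ell+1}\le N_\ell+q(2N_\ell+1),\qquad\text{so that}\qquad 2N_\ell+1\le(2q+1)^\ell.
$$
The set-up uses at most $h(J+2K^4)(2q+1)^h$ batches. Because $h,a,J$ and $\Lambda$ are $O(K)$, the number of draws is at most $\rho^{-1}\delta^{-3}K^{O(h)}\le\Gamma/\rho$.

The number of batches is $e^{O(\Lambda)}$. Until the first failure, every estimate uses the correct vectors and fresh draws. A union bound over the estimates and the $h$ sketches therefore gives the stated probabilities.

Entries of each $Q_\ell$ have $O(a)$ bits and $ha=O(\Lambda)$, so all vectors can be kept exactly with $O(\Lambda)$ bits per entry. The sketches take $O(hJK\Lambda)$ bits. The recursion has depth $h$ and stores $O(K\Lambda)$ bits at each depth. If a failure makes a computation undefined or causes it to exceed these bounds, it returns zero. □

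## D Proof of Theorem 1

Write $x=X/\sqrt K$ and $y=Y$. Put
$$
\lambda=n^{-2},\qquad\zeta=n^{-C_1},\qquad g=\tau\lceil\log_2(1/\zeta)\rceil,\qquad\eta=\frac1{224K},
$$
so that $\beta(g)\le\zeta$. Let $T$ be the least multiple of $K$ that is at least $2\eta^{-1}\log(2n)$. In particular, $T\ge21K$.

We apply Proposition 1 with values $\rho\ge1/n$, so $\Lambda=O(\log n)=O(K)$. A quantity is called *negligible* if it is at most $n^C\zeta$, with $C$ independent of $C_1$. We take $C_1$ large enough that all negligible contributions to the regret total $O(1)$.

**Step 1: the learner.** Split time into epochs $(t,t']$, where $t'=n,\lfloor n/2\rfloor,\dots$ and $t=\lfloor t'/2\rfloor$. For each epoch set
$$
B=\lfloor t/(8T)\rfloor,\qquad\rho=C_2K^2\Gamma g\log n/B,
$$
with $C_2$ large in terms of $C_1$. Call the epoch *active* if $B\ge1$ and $\rho\le1$.

Each call to Proposition 1 uses every $g$th observation and is preceded and followed by $g$ unused steps. For an active epoch, a call takes at most $B/2$ steps.

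We prepare for an active epoch during $(\lfloor t/2\rfloor,t]$. First run the set-up. Then, from $w_0=0$, take $T$ steps
$$
w_{b+1}=w_b-\eta P^\top P\Big\{\frac1B\sum\omega(x)x(x^\top w_b-y)+\lambda'w_b\Big\}. \tag{5}
$$
Each sum is over a new block of $B$ consecutive observations and is followed by two multiplications. Finally, compute $P^\top e_1$. The preparation takes at most $3TB\le t/2$ steps.

Divide the epoch itself into $8T$ blocks of length $B$ and at most $8T$ remaining times. Assign the coordinates $i=1,\dots,K$ cyclically to the blocks. In a block with coordinate $i$, run Lemma 1 with
$$
\omega_s=\omega(x(s)),\qquad o_s=w_T^\top x(s),\qquad z_s=(P^\top e_i)^\top x(s),
$$
and call its prediction $\hat Y_1(s)$. Meanwhile, compute the row of $P$ needed for the next block. At the remaining times, and in inactive epochs, put $\omega_s=0$.

Throughout the stream, also run projected gradient descent on $[-1,1]^K$, started at zero, with the losses $(1-\omega_s)\{Y(s)-\alpha^\top X(s)\}^2$. Its step size is specified in Step 5. Let $\hat Y_2(s)$ be its prediction, clipped to $[-1,1]$. The learner issues
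$$
\hat Y(s)=\omega_s\hat Y_1(s)+(1-\omega_s)\hat Y_2(s).
$$
At most two epochs are in progress at any time, so the memory is $O(K\log^3n)$.

**Step 2: reduction to an idealized learner.** Fix an active epoch. By Section C.1, the set-up succeeds and every multiplication is exact, except with negligible probability. We may therefore analyze the learner that uses $P$ exactly. Its set-up sample, its training blocks and the whole prediction epoch are separated by gaps of length $g$, so we may treat them as independent. Both changes are harmless because losses are bounded by 4. We now condition on a successful set-up.

Let $w^\circ=\Sigma^{-1}E\{\omega(x)xy\}$ and $M=P\Sigma P^\top$. By Cauchy–Schwarz, $w^{\circ\top}\Sigma w^\circ\le1$. For any block $b$, define
$$
\hat M_b=P\Big\{\frac1B\sum\omega xx^\top+\lambda'I\Big\}P^\top,\qquad
\xi_b=P\Big\{\frac1B\sum\omega x(y-x^\top w^\circ)-\lambda'w^\circ\Big\}.
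$$
Then $E\hat M_b=M$ and $E\xi_b=0$. By stationarity, the pair $(\hat M_b,\xi_b)$ has the same law for all training and prediction blocks. Put $\sigma^2=E|\xi_b|^2$. Since $\lambda'\ge n^{-8}$, the norms of $P$, $P^{-1}$, $w^\circ$, $\hat M_b$ and $\xi_b$ are at most $n^C$.

Split a block into $g$ arithmetic progressions of step $g$. Each is within negligible total variation distance of an i.i.d. sample of size at least $\lfloor B/g\rfloor$. The summands of an entry of $\hat M_b$ have absolute mean at most 2. Outside the set in Proposition 1(c), they are bounded by $\Gamma/\rho$. By Bernstein's inequality and the choice of $\rho$, every entry of $\hat M_b-M$ is at most $1/(4K)$ in absolute value, except with negligible probability. In that case,
$$
\tfrac14I\preceq\hat M_b\preceq3I. \tag{6}
$$
In particular, $E\|\hat M_b\|^2\le10$.

In the coordinates $v_b=P^{-\top}(w_b-w^\circ)$, the recursion (5) is
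$$
v_{b+1}=v_b-\eta(\hat M_bv_b-\xi_b).
$$
On (6) this is a contraction, and the iterates are bounded by $n^C$. The denominators in Lemma 1 are at least one. Keeping $O(\log n)$ bits in the iterates and running sums therefore changes each prediction by at most $1/n$, and we may assume exact arithmetic.

**Step 3: the training error.** Let $D_b=E|v_b|^2$, so that $D_0\le2$. Since $v_b$ is independent of the next block and $M\succeq I/2$,
$$
D_{b+1}\le(1-\eta+20\eta^2)D_b+2\eta^2\sigma^2\le(1-\eta/2)D_b+2\eta^2\sigma^2.
$$
Consequently,
$$
D_T\le1/n+4\eta\sigma^2. \tag{7}
$$
We will not need an upper bound on $\sigma^2$.

**Step 4: cancelling the variance.** For a prediction block and $w=w^\circ+P^\top v$, let
$$
F_b(v)=\frac1B\sum\omega(y-x^\top w)^2+\lambda'|w|^2=F_b(0)-2\xi_b^\top v+v^\top\hat M_bv.
$$
By Lemma 1, for every $\theta$ the weighted loss of $\hat Y_1$ on the block is at most
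$$
B\{F_b(v_T+\theta e_i)+\theta^2\}+4\log\{1+(\hat M_b)_{ii}\}.
$$
The last term has expectation at most 8. Choose $\theta=\xi_{b,i}/7$. On (6),
$$
\begin{aligned}
F_b(v_T+\theta e_i)+\theta^2-F_b(0)
&\le-2\xi_b^\top v_T+2v_T^\top\hat M_bv_T-2\theta\xi_{b,i}+7\theta^2\\
&=-2\xi_b^\top v_T+2v_T^\top\hat M_bv_T-\xi_{b,i}^2/7.
\end{aligned}
$$
Off (6), the same bound holds with an extra term of at most $n^C$. The vector $v_T$ is independent of the block, and every coordinate is used equally often. Summing over the $8T$ blocks gives
$$
E\sum_s\omega_s\{Y(s)-\hat Y_1(s)\}^2\le B\,E\sum_bF_b(0)+8TB\Big(4D_T-\frac{\sigma^2}{7K}\Big)+CT. \tag{8}
$$

We next bound the loss of the comparator. If (6) holds for all the blocks, then
$$
\min_v\sum_bF_b(v)\ge\sum_bF_b(0)-\frac1{2T}\Big|\sum_b\xi_b\Big|^2.
$$
Otherwise we use $F_b\ge0$, at negligible cost. Since $B\ge g$, nonadjacent blocks have negligible covariance. Applying Cauchy–Schwarz to adjacent blocks gives $E|\sum_b\xi_b|^2\le24T\sigma^2$, up to a negligible term. A convex ensemble corresponds to $w=\sqrt K\alpha$, whose total ridge penalty is at most $n\lambda'K\le1$. Therefore
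$$
E\min_\alpha\sum_s\omega_s\{Y(s)-\alpha^\top X(s)\}^2\ge B\,E\sum_bF_b(0)-12B\sigma^2-C. \tag{9}
$$

By (7)–(9), the expected weighted regret of $\hat Y_1$ in the epoch is at most
$$
B\sigma^2\Big\{8T\Big(16\eta-\frac1{7K}\Big)+12\Big\}+CT\le CT,
$$
because $16\eta=1/(14K)$ and $T\ge21K$. The sum over all epochs is at most $CK\log^2n$.

**Step 5: the remaining weight.** An inactive epoch has length at most $CTK^2\Gamma g\log n$. In an active epoch, Proposition 1(a) gives
$$
E\sum_s(1-\omega_s)\le8TB\rho+8T+1,
$$
which satisfies the same bound. Since $\log n\le K\le\exp(\sqrt{\log K\log n})$,
$$
E\sum_{s\le n}(1-\omega_s)\le W:=\tau\exp\big(C\sqrt{\log K\log n}\big).
$$

Projected gradient descent from zero with step size $\eta_0$ has regret against $\alpha$ at most $|\alpha|^2/(2\eta_0)+(\eta_0/2)\sum_s|\nabla_s|^2$, where $\nabla_s$ is the gradient used at time $s$ (Zinkevich, 2003). Here $|\alpha|\le1$ and $|\nabla_s|^2\le4K(K+1)^2(1-\omega_s)$. Take $\eta_0=\min(W,n)^{-1/2}$. The expected weighted regret of $\hat Y_2$ is then at most $CK^3\sqrt W$. Rounding its iterates to $O(\log n)$ bits adds $O(1)$.

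By convexity of the squared error, $\mathrm{Reg}_n$ is at most the sum of the two weighted regrets. Hence
$$
E\,\mathrm{Reg}_n\le CK\log^2n+CK^3\sqrt W,
$$
which proves the theorem. □

**Refreshed candidates.** Suppose the underlying covariates and outcomes are stationary and satisfy A2. Let the candidates for epoch $(t,t']$ be arbitrary $[-1,1]$-valued prediction rules fitted to the data up to time $\lfloor t/2\rfloor$, and supply their predictions during the preparation as well. A gap separates the fitting data from the set-up, so Step 2 may also condition on these rules. The same regret bound then holds against the best convex combination of the deployed candidates.

## E Proof of Theorem 2

We build one difficult stretch of data and then embed it in a stationary process. The stretch repeatedly deletes covariates that the learner cannot remember. Its nested scales follow the idea of Blanchard (2024), and its repeated use of forgotten randomness is in the spirit of Nisan and Zuckerman (1996). Notation other than $K,n,\tau,S,\epsilon$ is local to this section.

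**Parameters.** Put $d=\lfloor K/2\rfloor$ and $L=\lceil K^{\epsilon/2}\rceil$. Let $h\ge1$ be the largest integer with $L^h\le\sqrt\tau/K$. Define
$$
q=\lfloor d/(2000hL)\rfloor,\qquad k=2q,\qquad r=Lk,\qquad m_\ell=d-\ell r,\qquad m=m_h.
$$
For large $C_\epsilon$, the hypotheses force $K$ to be large and give $Ch\le K^{\epsilon^2/8}$. It follows that
$$
q,L\ge16,\qquad S\le rq/2,\qquad(Ch)^h\le\tau^{\epsilon/8}. \tag{10}
$$
Let $N=\lfloor\tau/(3mL^h)\rfloor$ and $n_0=mL^hN\in[\tau/6,\tau/3]$.

**Step 1: the stretch.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$ conditioned on $|\xi|^2\le2d$. Put $w=\xi/(4d)$, so that $\sum_i|w_i|\le1/2$.

Take an $L$-ary tree of depth $h$, and write $aj$ for the $j$th child of node $a$. At each node of depth $\ell<h$, draw independent standard Gaussian matrices $G_1,\dots,G_L$ of size $m_{\ell+1}\times k$. Label the edge to child $j$ with the $m_{\ell+1}\times m_\ell$ matrix
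$$
A_j=\big[\,I,\ 0,\dots,0,\ G_{j+1}/\sqrt d,\dots,G_L/\sqrt d\,\big].
$$
Put $z_{\mathrm{root}}=w$ and $z_{aj}=A_jz_a$.

Visit the leaves from left to right. At a leaf, multiply the matrices along its path and divide by $3^h$. Present each of the $m$ rows of this product $N$ times in succession as the covariate $x$. If a matrix on the path has norm greater than 3, call the leaf *bad* and present $x=0$ instead.

A standard Gaussian $p\times r$ matrix has norm above $\sqrt p+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). A given leaf is therefore bad with probability at most $he^{-d/8}\le0.01$.

Generate $Y\in\{-1,1\}$ with mean $w^\top x$, using a fresh uniform variable each time. The candidate vector is $X=(x,-x)$, padded with a zero if $K$ is odd. Then $w^\top x=\alpha_0^\top X$ for some $\alpha_0$ in the simplex. For now, suppose that the learner's initial state is independent of $w$ and of the stretch.

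**Step 2: an invariant.** For a random vector $U$ and a $\sigma$-field $\mathcal G$, write
$$
D(U\mid\mathcal G)=E\,\mathrm{KL}\{\mathrm{law}(U\mid\mathcal G)\,\|\,N(0,I)\}.
$$
We use the chain rule, the identity $D(U\mid\mathcal G,V)=D(U\mid\mathcal G)+I(U;V\mid\mathcal G)$, and the variational inequality $E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log E_{\nu'}e^f$.

For each node $a$ we construct a $\sigma$-field $\mathcal G_a$ with three properties.

1. The matrices on the path to $a$, and the learner's state on entering $a$, are $\mathcal G_a$-measurable.
2. The randomness $R_a$ inside the subtree of $a$ is independent of $(\mathcal G_a,z_a)$. Here $R_a$ comprises the Gaussian matrices, the uniform variables and the learner's random numbers.
3. $z_a=c_a+\sigma_a\xi_a$, where $c_a$ and $\sigma_a>0$ are $\mathcal G_a$-measurable.

Put $D_a=D(\xi_a\mid\mathcal G_a)$. At the root, take the field generated by the initial state, with $c_a=0$ and $\sigma_a=1/(4d)$. Then $D_a\le\log2$.

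Given the construction at $a$, split $\xi_a=(u,v)$, where $v=(v_1,\dots,v_L)$ and $v_j\in\mathbb R^k$. Let $G=(G_1,\dots,G_L)$ and
$$
b_j=u+d^{-1/2}\sum_{i>j}G_iv_i,\qquad0\le j\le L.
$$
Given $G$, the map $(u,v)\mapsto(b_j,v)$ preserves volume. Also $E|b_j|^2-E|u|^2\le E|v|^2$. The variational inequality with $f=|v|^2/4$ gives $E|v|^2\le4D_a+2r$. Hence
$$
D(b_j,v\mid\mathcal G_a,G)\le\Delta:=3D_a+r. \tag{11}
$$

Let $\mathcal H_j$ be generated by $\mathcal G_a$, $G$, $b_0$, and the pairs $(v_i,R_{ai})$ for $i<j$. Put $\Delta_j=D(v_j\mid\mathcal H_j)$. The $R_{ai}$ are independent of $(\mathcal G_a,G,\xi_a)$, so (11) and the chain rule give $\sum_j\Delta_j\le\Delta$.

The state $M_j$ on entering child $j$ is $\mathcal H_j$-measurable. Let $\mathcal B_j\subset\mathcal H_j$ be generated by $\mathcal G_a$, $(G_i)_{i>j}$, $b_{j-1}$ and $M_j$. By (11) and the memory bound,
$$
D(G_j\mid\mathcal B_j)=I\big(G_j;b_{j-1},M_j\mid\mathcal G_a,(G_i)_{i>j}\big)\le\Delta+S.
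$$

Choose an independent uniform index $\iota\in\{1,\dots,q\}$. Put $V_\iota=v_j$, and draw the other members of $V=(V_1,\dots,V_q)$ independently from the law of $v_j$ given $\mathcal H_j$. The $V_i$ are conditionally i.i.d. given $\mathcal H_j$, and $\iota$ is independent of $(\mathcal H_j,V)$. Since $I(G_j;V\mid\mathcal B_j)\le D(V\mid\mathcal H_j)=q\Delta_j$,
$$
D(G_j\mid\mathcal B_j,V)\le\Delta+S+q\Delta_j. \tag{12}
$$

The $V_i$ have a conditional density, so they are linearly independent almost surely. Let $f_1,\dots,f_q$ be their Gram–Schmidt orthonormalization, and let $\varrho_j=v_j^\top f_\iota>0$. Define
$$
\mathcal G_{aj}=\sigma\big(\mathcal B_j,V,\iota,(G_jf_i)_{i<\iota}\big),\qquad\xi_{aj}=-G_jf_\iota,\qquad\sigma_{aj}=\sigma_a\varrho_j/\sqrt d.
$$
Properties 1 and 2 hold by construction. Property 3 follows by expanding $v_j$ in $f_1,\dots,f_\iota$ in the identity
$$
z_{aj}=A_jc_a+\sigma_a\big(b_{j-1}-G_jv_j/\sqrt d\big).
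$$

A standard Gaussian matrix maps orthonormal vectors to independent standard Gaussian vectors. Data processing in (12), the chain rule and averaging over $\iota$ therefore give
$$
D_{aj}\le(\Delta+S)/q+\Delta_j.
$$
Suppose the average of $D_a$ over one depth is at most $r$. By (10), the average over the next depth is at most $(4r+S)/q+4r/L\le r$. By induction, at every depth the average of $D_a$ is at most $r$, and the average of $\Delta_j$ is at most $4k$.

**Step 3: the scale at the leaves.** Condition on $\mathcal H_j$, $\iota$ and the other $V_i$. If $v_j$ were standard Gaussian, $\varrho_j^2$ would be chi-squared with at least $k/2$ degrees of freedom. Moreover,
$$
E(k/\chi^2_{k/2})^{k/8}=(k/2)^{k/8}\,\Gamma(k/8)/\Gamma(k/4)\le C^k,
$$
where $\Gamma$ is here the gamma function. The variational inequality with $f=(k/4)\log_+(\sqrt k/\varrho_j)$ gives
$$
E\log_+(\sqrt k/\varrho_j)\le4\Delta_j/k+C.
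$$
Sum along the path to a uniformly chosen leaf $a$ and apply Markov's inequality. With probability at least $0.99$,
$$
(3^{-h}\sigma_a)^2\ge s_*^2:=K^{-2}(ChL)^{-h}. \tag{13}
$$

**Step 4: the prediction error.** Choose a time in the stretch uniformly. Let $a$ be its leaf and $i$ its row. Condition on $\mathcal G_a$, on the first $i-1$ coordinates of $\xi_a$, and on the randomness used for the earlier rows of that leaf. This determines the learner's state before row $i$.

By the chain rule and Pinsker's inequality, the conditional law of the $i$th coordinate of $\xi_a$ is, on average, within $\sqrt{r/(2m)}\le0.03$ of $N(0,1)$ in total variation. Replace it by $N(0,1)$, and suppose the leaf is not bad and satisfies (13). The regression value $\mu$ is then Gaussian with standard deviation at least $s_*$. Generate the outcomes with mean $\mu$ clipped to $[-1/2,1/2]$; in the original experiment this clipping has no effect. The prediction $\hat Y$ depends on $\mu$ only through at most $N$ outcomes.

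Put $\theta=\min(s_*,N^{-1/2})/10$. Shifting the law of $\mu$ by $\theta$ changes it by at most $0.05$ in total variation. Shifting the mean of the outcomes by $\theta$ changes their joint law by at most $\sqrt{2N\theta^2/3}\le0.09$. Hence the disjoint events
$$
\{|\hat Y-\mu|<\theta/2\}\qquad\text{and}\qquad\{|\hat Y-\mu-\theta|<\theta/2\}
$$
have probabilities that differ by at most $0.14$. The first thus has probability at most $0.57$.

In the original experiment, the error is therefore at least $\theta/2$ with probability at least $0.43-0.05>1/3$. Summing over the stretch,
$$
E\sum(\hat Y-w^\top x)^2\ge c\min(n_0s_*^2,\,mL^h)\ge\frac{c\sqrt\tau}{K(Ch)^h}. \tag{14}
$$
The last inequality uses $\sqrt\tau/K^2\le L^h\le\sqrt\tau/K$ and $m\ge K/3$.

**Step 5: stationarity.** Given $w$, attach an independent copy of the stretch to every integer. Mark each integer independently with probability $1/n_0$. At a marked time, begin playing its copy, and stop when the copy ends or another mark occurs. When no copy is playing, let $X=0$ and let $Y$ be a fair sign.

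For fixed $w$, the observation $O(t)$ is a function of i.i.d. variables indexed by $t-n_0+1,\dots,t$. The process is therefore stationary with $\beta(n_0)=0$, and it satisfies A1–A3. By A3,
$$
E\,\mathrm{Reg}_n\ge\sum_{t\le n}E\{\hat Y(t)-\psi_0(t)\}^2.
$$

With probability at least $4^{-3}$, the interval $(-n_0,2n_0]$ contains exactly one mark, and this mark lies in $[1,n_0]$. Given any such configuration of marks, a full stretch is played before time $n$, and the learner enters it in a state independent of $w$ and of the stretch. Thus (14), reduced by a constant factor, bounds the regret averaged over $w$. By (10), this is at least $\tau^{1/2-\epsilon}/K$ for large $C_\epsilon$. Some fixed $w$ attains the average. □

## F Regression for independent identically distributed observations

**Theorem 3.** *Let $(x,y)$ be observed i.i.d., with $x\in\mathbb R^K$ and $H=Exx^\top$. Assume the following, with $\kappa$ and $M_4$ known.*

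**A4.** *$\kappa^{-1}I\preceq H\preceq I$, and $E(u^\top x)^4\le M_4(u^\top Hu)^2$ for all $u$.*

**A5.** *$y=w_*^\top x+e$, where $|w_*|\le1$, $E(e\mid x)=0$ and $|e|\le\sigma\le1$.*

*There is a constant $C$, depending only on $M_4$, with the following property. If $0<\epsilon\le1/2$, $\kappa n/\epsilon\le2^K$ and*
$$
n\ge\exp\big\{C\sqrt{\log K\log(K\kappa)}\big\}\log(1/\epsilon),
$$
*then a one-pass algorithm storing $CK\log^3(\kappa n/\epsilon)$ bits returns $\hat w$ such that, with probability at least $0.9$,*
$$
(\hat w-w_*)^\top H(\hat w-w_*)\le\epsilon+C\sigma^2K/n.
$$

Centered Gaussian covariates satisfy the moment condition with $M_4=3$. Taking $\sigma=0$ and $\epsilon$ a small multiple of $1/\kappa$ gives the recovery statement of Section 5.

**Proof.** Put $\rho=1/(8M_4)$ and $r^2=K/\rho$, so that $|x|>r$ with probability at most $\rho$. Let $(\tilde x,\tilde y)=(x,y)1\{|x|\le r\}/r$. Apply Proposition 1 to $\tilde x$ with $\lambda=1/(2\kappa r^2)$ and $\zeta=(\lambda\epsilon/n)^8$, and condition on a successful set-up.

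Let $H_\omega=E\{\omega(\tilde x)\tilde x\tilde x^\top\}$. An observation is discarded or given weight below one with probability at most $2\rho$. By Cauchy–Schwarz and A4,
$$
H/2\preceq r^2H_\omega\preceq H.
$$
Thus $H_\omega\succeq\lambda'I$, and $M=PH_\omega P^\top$ satisfies $\frac14I\preceq M\preceq2I$.

Let $T=\lceil C\log(1/\epsilon)\rceil$ and $B_b=\lceil CK\Gamma+(n/20)(9/10)^{T-b}\rceil$. From $w_0=0$, use fresh batches of size $B_b$ to compute
$$
w_b=w_{b-1}-\tfrac12P^\top P\,\frac1{B_b}\sum\omega(\tilde x)\tilde x(\tilde x^\top w_{b-1}-\tilde y),\qquad b=1,\dots,T.
$$
Together with the set-up and the multiplications, this uses at most $n/2+CTK\Gamma\le n$ observations. The set-up or a multiplication fails with probability at most $(2T+1)\zeta\le0.01$, so we may analyze the recursion with exact $P$.

Put $z=\sqrt{\omega(\tilde x)}P\tilde x$. By Proposition 1(b,c), $E|z|^2\le2K$ and $E|z|^4\le2K\Gamma/\rho+4$. The batch mean $\hat M$ of $zz^\top$ is therefore unbiased for $M$ and satisfies $E\|\hat M-M\|^2\le1/4$.

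Let $D_b=E|P^{-\top}(w_b-w_*)|^2$. Since $\|I-M/2\|\le7/8$ and the noise has conditional mean zero,
$$
D_b\le\Big(\frac{49}{64}+\frac1{16}\Big)D_{b-1}+\frac{K\sigma^2}{2r^2B_b}\le\frac56D_{b-1}+\frac{K\sigma^2}{2r^2B_b}.
$$
We have $D_0\le4/r^2$ and $\sum_b(5/6)^{T-b}/B_b\le270/n$. Hence
$$
E(w_T-w_*)^\top H(w_T-w_*)\le4r^2D_T\le16(5/6)^T+540\,\sigma^2K/n.
$$

It remains to account for finite precision. By Markov's inequality, all iterates are bounded by $(\kappa n/\epsilon)^C$ with probability at least $0.99$. The difference between rounded and exact iterates obeys the same contraction in root mean square, plus the rounding error of each step. Keeping $O(\log(\kappa n/\epsilon))$ bits per number therefore at most doubles the last bound and adds $\epsilon/100$ to it. A final application of Markov's inequality proves the theorem with $\hat w=w_T$. □
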